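# Beyond Power Diagrams: The Report Complexity of Peer Prediction

Claude

*Autonomous unpublished manuscript*

A minimal peer prediction mechanism asks each agent only for her signal, one of $m$ values, and can be truthful only if the possible posteriors fit into the cells of a power diagram. We study how much more agents must report when they do not. Beliefs are subjective, and for each signal the designer knows a set containing the posteriors that can follow it. If these sets are disjoint, open, and convex, a ranking of the signals always suffices, and with two reference agents no mechanism with fewer than $m!$ possible reports works in general. If the sets are convex and a constant total variation distance apart, then with one reference agent $\Theta(\log^2 m)$ bits are sufficient and, in the worst case, necessary. Without convexity, $\Omega(m)$ bits can be needed. Finally, we consider the 1/p condition with an unknown prior, scored against one answer on the same task and $k$ answers on other tasks. If the possible priors have nonempty interior and are bounded away from zero, the least number of reports is exactly $(k+1)^a(b+1)$, where $m-1=ak+b$ and $0\le b<k$.

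Additional Key Words and Phrases: Peer Prediction, Information Elicitation, Power Diagrams, Communication Complexity

## 1. INTRODUCTION

Many of the judgments that online platforms pay for can never be checked. A volunteer who names the bird in a noisy recording, or a rater who says which rule a post violates, is often as close to the truth as the platform will get. Peer prediction mechanisms pay such a participant by comparing her answer with the answers of others. Since her observation (her *signal*) changes what she expects others to say, payments can be arranged so that honesty is her best bet.

The classical method of Miller et al. [2005] is *minimal*: it asks for the signal and nothing else. It is built from the participants' exact posterior beliefs, which a designer rarely knows and which vary from person to person. A more realistic designer knows only, for each of the $m$ signals, a set containing every posterior that can follow it. Frongillo and Witkowski [2017], building on Lambert and Shoham [2009], settled when such a *belief model constraint* is enough. A truthful minimal mechanism exists exactly when the sets fit into distinct cells of a power diagram. Borgwardt and Frongillo [2019] study how to detect power diagrams, and Zheng et al. [2021] extend the characterization to mechanisms that score several tasks.

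This condition is rigid. It can fail for three convex sets in the plane, even though any two of them are separated by a line. The standard remedy is to ask for a full prediction of the other answers, as Bayesian Truth Serum mechanisms do [Prelec 2004; Witkowski and Parkes 2012a]. With a thousand bird species, that replaces a ten-bit answer by a thousand probabilities. We ask how much of this burden is necessary.

The question already arises for the 1/p Mechanism [Jurca and Faltings 2011], which is truthful when the observed signal has the largest ratio of posterior to prior, but which must be told the prior. Radanovic et al. [2016] estimate the prior from other tasks, under an added condition that ties the number of tasks to the agents' beliefs. Other multi-task mechanisms need information about the signs of correlations [Dasgupta and Ghosh 2013; Shnayder et al. 2016], or have each agent answer at least $2m$ tasks [Kong 2020]. Recent lower bounds count the tasks needed when every answer is a bare signal [Aznag et al. 2026; Kong 2026]. They do not ask whether a longer answer can replace tasks.

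Report size has been studied in neighboring areas. *Elicitation complexity* counts the real numbers needed to elicit a statistic indirectly [Lambert et al. 2008; Frongillo and Kash 2021], and Fadel and Segal [2009] measure the communication that incentives add to allocation problems. We count the choices offered to an agent in peer prediction.

**Our Results.** We give matching upper and lower bounds in three settings.

In Section 3, we show that convexity can replace the power diagram condition if agents rank the signals. For every constraint whose sets are convex, and all open or all closed, there is a mechanism under which each agent strictly prefers to put her own signal first. Rankings are also exactly optimal: for a natural open convex constraint with two reference agents, every truthful mechanism has at least $m!$ reports.

In Section 4, we show that a margin shortens reports exponentially. With one reference agent and convex sets at total variation distance at least $\gamma$, reports of $O(\gamma^{-2}\log^2 m)$ bits suffice. For every fixed $\gamma<1$, some such constraint requires $\Omega(\log^2 m)$ bits. Thus the agent need send only a tiny part of her prediction, and yet polynomially many choices are not enough, even when the sets are 99% apart.

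In Section 5, we find the exact trade-off between tasks and report size for the 1/p condition, when the unknown prior ranges over a set that has nonempty interior and is bounded away from zero. With five signals and $1$, $2$, $3$, or $4$ answers from other tasks, the smallest truthful mechanisms have $16$, $9$, $8$, and $5$ reports.

Section 6 discusses limitations and open questions.

## 2. PRELIMINARIES

We use the model of Frongillo and Witkowski [2017], including their extension to several reference agents, but allow reports other than signals.

### 2.1. Model

Each of a group of risk-neutral agents observes a signal in $[m]=\{1,\dots,m\}$, where $m\ge2$. An agent is scored against one or more *reference agents*, whose signals form the *outcome* $\omega\in\Omega$. Thus $\Omega=[m]$ with one reference agent and $\Omega=[m]^2$ with two. We write $N=|\Omega|$.

After observing her signal, the agent holds a posterior $q$ in the simplex $\Delta(\Omega)$. Agents with the same signal may hold different posteriors. For $h:\Omega\to\mathbb R$ we write $\langle q,h\rangle=\sum_\omega q(\omega)h(\omega)$. The total variation distance between $q$ and $q'$ is the maximum of $\langle q-q',h\rangle$ over $h:\Omega\to[0,1]$.

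*Definition 2.1.* A *belief model constraint* is a collection $\mathcal D=\{D_1,\dots,D_m\}$ of nonempty, pairwise disjoint subsets of $\Delta(\Omega)$, where $D_s$ contains the posteriors that may follow signal $s$. It is *convex*, *open*, or *closed* if every $D_s$ is, relative to the simplex. It has *margin* $\gamma$ if points of different sets are at total variation distance at least $\gamma$.

Convexity is a natural assumption. If an agent is unsure which of two joint distributions of signals is correct, her posterior after $s$ is a mixture of the two corresponding posteriors. Any class of joint distributions that is closed under mixing therefore yields convex sets.

### 2.2. Peer Prediction Mechanisms

*Definition 2.2.* A *mechanism* consists of a finite set $R$ of reports, a *label* $\lambda(r)\in[m]$ for each report, and payments $M:R\times\Omega\to\mathbb R$. Its *size* is $|R|$.

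The label is the signal that a report claims. An agent who reports $r$ receives $M(r,\omega)$, where $\omega$ lists the labels of her reference agents' reports. We call $r$ *optimal* at $q$ if it maximizes $\langle q,M(r,\cdot)\rangle$.

*Definition 2.3.* A mechanism is *truthful* for $\mathcal D$ if, for every $s$ and $q\in D_s$, every report optimal at $q$ has label $s$. The *report complexity* $\operatorname{rc}(\mathcal D)$ is the least size of a truthful mechanism.

Under a truthful mechanism, optimal reporting is an ex post subjective equilibrium [Witkowski and Parkes 2012b] in which claiming a false signal is strictly worse. The number of bits an agent must send is $\log_2\operatorname{rc}(\mathcal D)$. Always $\operatorname{rc}(\mathcal D)\ge m$, with equality exactly when a truthful minimal mechanism exists.

Two apparent generalizations do not reduce the size. Private randomization by the mechanism can be averaged out. Payments might also depend on the others' entire reports, with truthfulness required for every belief about those reports whose labels satisfy $\mathcal D$. One such belief is that the reports are a fixed function of $\omega$, and substituting that function gives a mechanism of our form.

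### 2.3. Power Diagrams

A power diagram with sites $v^r$ and weights $w_r$ assigns each point $q$ to the sites minimizing $\|q-v^r\|_2^2-w_r$. With $v^r=M(r,\cdot)$ and $w_r=\|v^r\|_2^2$, the closed cell of $r$ is the set of posteriors at which $r$ is optimal. Every power diagram on the simplex arises from some payments [Lambert and Shoham 2009; Frongillo and Witkowski 2017]. Hence $\operatorname{rc}(\mathcal D)$ is the least number of cells in a power diagram whose closed cells each meet at most one $D_s$.

Our lower bounds use only two elementary facts. The first is that cells are convex. The second is the *perturbation rule*: given finitely many linear functions, a point $x$, and a direction $w$, for all small $\epsilon>0$ the maximizers at $x+\epsilon w$ are those maximizers at $x$ that are largest at $w$.

## 3. RANKINGS

### 3.1. The Ranking Mechanism

Any two disjoint convex sets can be told apart by a bet on the outcome. A minimal mechanism needs these bets to be the differences of just $m$ payment vectors, which is generally impossible. A ranking lets the agent take a side in every bet at once.

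*Definition 3.1.* Let $h_{st}=-h_{ts}$ be functions on $\Omega$, for $s\ne t$. In the *Ranking Mechanism*, a report is a linear order $\succ$ on $[m]$, its label is its top element, and
$$M(\succ,\omega)=\sum_{s\succ t}h_{st}(\omega).$$

An optimal report is a Kemeny [1959] ranking for the pairwise margins $\langle q,h_{st}\rangle$. The next proof uses the familiar fact that such a ranking puts a Condorcet winner first [Young and Levenglick 1978].

THEOREM 3.2. *Let $\mathcal D$ be convex, and either open or closed. Then some Ranking Mechanism is truthful for $\mathcal D$. In particular, $\operatorname{rc}(\mathcal D)\le m!$ for any number of reference agents.*

PROOF. We first find, for each $s<t$, a function $h_{st}$ with $\langle q,h_{st}\rangle>0$ on $D_s$ and $\langle q,h_{st}\rangle<0$ on $D_t$. Every affine function on the simplex has the form $\langle\cdot,h\rangle$, so in the closed case this is strict separation of compact convex sets.

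In the open case, separation gives a nonconstant affine function that is nonnegative on $D_s$ and nonpositive on $D_t$. It is negative at some $q'\in D_t$, since $D_t$ is open. If it vanished at $q\in D_s$, a small step from $q$ toward $q'$ would stay in $D_s$ and make it negative. So it is positive on $D_s$, and by symmetry negative on $D_t$.

Now let $q\in D_s$, and take an order in which $s$ is not first. Moving $s$ to the top changes the expected payment by $2\sum_{t\succ s}\langle q,h_{st}\rangle>0$. So the order is not optimal. □

For example, let the designer have $m$ model posteriors whose smallest pairwise distance, in any norm, is $d>0$. A Ranking Mechanism is truthful for all beliefs at distance less than $d/2$ from the model. For a larger radius the sets overlap, so no mechanism does better.

### 3.2. Example

Take two reference agents, and let $q(s,t)$ be the probability that the first observes $s$ and the second observes $t$.

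*Definition 3.3.* The *Condorcet constraint* $\mathcal C$ consists of the open convex sets
$$D_s=\{q:\ q(s,t)>q(t,s)\text{ for all }t\ne s\}.$$

In words, if one reference agent shares my signal and the other has signal $t$, then the first is more likely to be the one who agrees with me. For $m=2$ this is the *uniform dominance* condition of Chen et al. [2024].

Let $h_{st}$ equal $1$ at $(s,t)$, $-1$ at $(t,s)$, and $0$ elsewhere. The Ranking Mechanism then has no parameters:

> Rank the possible answers. You gain a point if the first peer's answer is above the second peer's answer in your ranking, and lose a point if it is below.

Suppose the first reference agent works on the agent's own task and the second on an independent task. Then $q(s,t)=p_sy_t$, where $p$ is the agent's posterior and $y$ her strictly positive prior. Membership in $D_s$ becomes
$$p_s/y_s>p_t/y_t\qquad\text{for all }t\ne s,\tag{1}$$
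which is the 1/p condition. So this one mechanism is truthful for all agents who satisfy Eq. 1, even if their priors are unknown and all different. Its payment is the AUC criterion of bipartite ranking, which is known to be maximized by sorting on likelihood ratios [Clémençon et al. 2008]. Chen et al. [2026] also pay for rankings, but there the ranking is itself the information sought.

### 3.3. Optimality

The designer wants only the top of the ranking, so the rest may seem wasted. To see why it is not, take three signals and a belief at which signal 1 is tied with both others, while 2 clearly beats 3. Tilt the belief very slightly against 1. The optimal report must now have label 2. Had 3 clearly beaten 2, it would have had label 3.

The payments must therefore put a stake on the contest between 2 and 3. That stake does not disappear when we tilt very slightly in favor of 1 instead. So there are two reports with label 1, and six in all. The following lemma carries out this argument for every $m$.

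For a nonempty $S\subseteq[m]$, let $X_S$ be the space of antisymmetric real matrices indexed by $S$, and let
$$C^S_s=\{x\in X_S:\ x_{st}>0\text{ for all }t\in S\setminus\{s\}\}.$$
Let $P$ be a finite nonempty set of linear functions on $X_S$. A member of $P$ *wins for* $s$ if it is the unique maximizer at some point of $C^S_s$. We call $P$ *consistent* if no member wins for two different signals.

LEMMA 3.4. *If $P$ is consistent, at least $|S|!$ of its members win for some signal.*

PROOF. We use induction on $|S|$. If $S=\{s\}$, then $X_S=C^S_s=\{0\}$ and the only member of $P$ wins.

Otherwise, fix $u\in S$ and put $S'=S\setminus\{u\}$. View $X_{S'}$ as the subspace of $X_S$ on which row and column $u$ vanish, and let $P'$ be the set of restrictions of members of $P$ to $X_{S'}$.

Members with the same restriction differ by a linear function of row $u$. We can therefore choose $w\in X_S$, zero outside row and column $u$ and with $w_{ut}>0$ for all $t\in S'$, at which distinct members with the same restriction take distinct values. For $\psi\in P'$, let $\psi^+$ and $\psi^-$ be the members restricting to $\psi$ that are largest and smallest at $w$.

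Suppose $\psi$ is the unique maximizer in $P'$ at $x\in C^{S'}_s$. By the perturbation rule, for small $\epsilon>0$ the unique maximizer in $P$ at $x\pm\epsilon w$ is $\psi^\pm$. Moreover,
$$x-\epsilon w\in C^S_s\qquad\text{and}\qquad x+\epsilon w\in C^S_u.$$
So whenever $\psi$ wins for $s$, the function $\psi^-$ wins for $s$ and $\psi^+$ wins for $u$.

The first conclusion shows that $P'$ is consistent. By induction, at least $(|S|-1)!$ members $\psi$ of $P'$ win for some signal. The corresponding functions $\psi^+$ are distinct, and all win for $u$. Since $P$ is consistent, these counts add over $u\in S$. □

THEOREM 3.5. *For every $m\ge2$, $\operatorname{rc}(\mathcal C)=m!$.*

PROOF. The upper bound is Theorem 3.2. For the lower bound, take a truthful mechanism, and let $q_0$ be uniform on $[m]^2$. Let $P$ consist of the functions
$$x\mapsto\sum_{s,t}x_{st}\,M(r,(s,t))$$
on $X_{[m]}$, for the reports $r$ that are optimal at $q_0$.

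Suppose the function of such a report $r$ is the unique maximizer at $x\in C^{[m]}_s$. For small $\epsilon>0$, the point $q_0+\epsilon x$ is a distribution in $D_s$, and $r$ is optimal there by the perturbation rule. Hence $\lambda(r)=s$. It follows that $P$ is consistent, and Lemma 3.4 gives $|R|\ge|P|\ge m!$. □

## 4. CONSTRAINTS WITH A MARGIN

The sets of the Condorcet constraint touch, and the last proof relied on beliefs arbitrarily close to their boundaries. When the sets are separated, far shorter reports are possible.

THEOREM 4.1. *Fix $\gamma\in(0,1)$ and one reference agent. The maximum of $\log_2\operatorname{rc}(\mathcal D)$ over convex constraints with margin $\gamma$ is $\Theta(\log^2m)$, with constants depending only on $\gamma$.*

The two directions are Corollary 4.4 and Theorem 4.5. Convexity is essential: Appendix B gives nonconvex constraints with margin $1/4$ that require $\Omega(m)$ bits.

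### 4.1. The Market Mechanism

A *bet* is a function $h:\Omega\to[0,1]$. A finite set $H$ of bets *$\gamma$-separates* $\mathcal D$ if, for any $q,q'$ in different sets of $\mathcal D$, some $h\in H$ has $|\langle q-q',h\rangle|\ge\gamma$. We take $H$ to be closed under $h\mapsto1-h$.

We let the agent buy these bets from a logarithmic market maker [Hanson 2003], with a fee for each trade. She will trade until no bet is badly mispriced, at which point the prices reveal her signal. Her total profit is at most $\ln N$, so the fee keeps her list of trades short. That few multiplicative updates suffice to match many expectations is well known [Trevisan et al. 2009; Hardt and Rothblum 2010]. The fee, which acts like the $\ell_1$ penalty in maximum entropy estimation [Dudík et al. 2007], makes such a short list the agent's own best choice.

*Definition 4.2.* Let $H$ $\gamma$-separate $\mathcal D$, and let $L=\lceil4\gamma^{-2}\ln N\rceil+1$. In the *Market Mechanism*, a report $r$ is a list of $|r|\le L$ bets from $H$, with repetition allowed. It determines the prices $\pi_r\in\Delta(\Omega)$ and the payments
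$$\pi_r(\omega)\propto\exp\Big(2\gamma\sum_{h\in r}h(\omega)\Big),\qquad M(r,\omega)=\ln\pi_r(\omega)-\frac{\gamma^2}{4}|r|.$$
The label of $r$ is $s$ if some $q\in D_s$ satisfies $|\langle q-\pi_r,h\rangle|<\gamma/2$ for all $h\in H$. By separation there is at most one such $s$. If there is none, the label is arbitrary.

THEOREM 4.3. *If $H$ $\gamma$-separates $\mathcal D$, convex or not, the Market Mechanism is truthful and has size at most $(|H|+1)^L$. After its payments are scaled into $[0,1]$, every report with a false label earns $\Omega(\gamma^3/\ln N)$ less than an optimal report.*

PROOF. The size bound is immediate. Let $q\in D_s$ and $\lambda(r)\ne s$. We find a report whose expected payment is larger by at least $\gamma^2/4$.

If $|r|=L$, then $r$ pays at most $-\gamma^2L/4\le-\ln N-\gamma^2/4$, while the empty list pays $-\ln N$.

If $|r|<L$, the definition of the label gives $h\in H$ with $\langle q-\pi_r,h\rangle\ge\gamma/2$. Hoeffding's lemma [Hoeffding 1963] states that $\ln\mathbf E[e^{\eta Z}]\le\eta\,\mathbf E[Z]+\eta^2/8$ for $Z\in[0,1]$. Appending $h$ to $r$ therefore changes the expected payment by
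$$2\gamma\langle q,h\rangle-\ln\langle\pi_r,e^{2\gamma h}\rangle-\frac{\gamma^2}4\ \ge\ 2\gamma\langle q-\pi_r,h\rangle-\frac{\gamma^2}2-\frac{\gamma^2}4\ \ge\ \frac{\gamma^2}4.$$

Finally, $e^{-2\gamma L}/N\le\pi_r(\omega)\le1$, so all payments lie in an interval of length $O(\gamma^{-1}\ln N)$. □

The proof also shows that the agent need not solve a hard optimization problem. Suppose she starts from the empty list and adds profitable trades until none is left. She never reaches length $L$, and so she ends at a report with the correct label.

COROLLARY 4.4. *If $\mathcal D$ is convex with margin $\gamma$, then $\log_2\operatorname{rc}(\mathcal D)=O(\gamma^{-2}\log m\log N)$.*

PROOF. For $s<t$, apply the minimax theorem to $\langle q-q',h\rangle$, with $h$ ranging over bets and $q,q'$ over the closures of $D_s,D_t$. It gives a single bet with $\langle q-q',h\rangle\ge\gamma$ for all $q\in D_s$ and $q'\in D_t$. These bets and their complements form a set $H$ with $|H|+1\le m^2$. Theorem 4.3 gives size at most $m^{2L}$. □

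Theorem 4.3 has a converse. Suppose a mechanism of size $K$ has payments in $[0,1]$, and every false label costs at least $\delta$. If $r$ is optimal at $q\in D_s$ and $r'$ is optimal at $q'\in D_t$, with $s\ne t$, then the bet $\frac12(1+M(r,\cdot)-M(r',\cdot))$ separates $q$ from $q'$ by $\delta$. So $K^2$ bets $\delta$-separate $\mathcal D$. For arbitrary constraints, then, reports of $\operatorname{polylog}N$ bits with incentives $1/\operatorname{polylog}N$ are possible exactly when $2^{\operatorname{polylog}N}$ bets separate the constraint by $1/\operatorname{polylog}N$.

### 4.2. A Matching Lower Bound

THEOREM 4.5. *For every $\gamma\in(0,1)$ there is $c>0$ such that, for all large $m$, some closed convex constraint with one reference agent and margin $\gamma$ has $\operatorname{rc}(\mathcal D)\ge m^{c\log m}$.*

We construct many test beliefs, each of which makes a set of signals look plausible. A tournament on the signals settles conflicts: $D_s$ holds the beliefs under which $s$ is plausible and no signal that beats $s$ is.

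The cells of a mechanism must cover all the test beliefs. Consider a cell whose label is not $s$, and average those of its test beliefs that make $s$ plausible. The average stays in the cell, so it cannot lie in $D_s$. Many of these beliefs must therefore share a second plausible signal, one that beats $s$. Repeating the argument forces logarithmically many shared signals, which only a tiny fraction of the test beliefs can have.

Fix a prime $f\ge2/(1-\gamma)$ and let $\mathbb F$ be the field with $f$ elements. For an integer $\ell$, let $A$ be a set of $f^{16\ell}$ signals, and let $\mu$ be the uniform measure on the $12\ell$-dimensional subspaces of $\mathbb F^{70\ell}$. Given vectors $v_s\in\mathbb F^{70\ell}$ for $s\in A$, put
$$E_s=\{\omega\in\mathbb F^{70\ell}:\ v_s\cdot\omega=0\},\qquad T(V)=\{s\in A:\ V\subseteq E_s\}.$$
The next lemma combines a random tournament [Erdős 1963] with a subspace-evasive set [Pudlák and Rödl 2004]. We prove it in Appendix A.

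LEMMA 4.6. *For all large $\ell$ there are pairwise linearly independent vectors $v_s$, a tournament on $A$, and a family $\mathcal V$ of subspaces with $\mu(\mathcal V)\ge1/2$, such that:*

(1) *any $2\ell$ of the vectors span a space of dimension at least $3\ell/2$;*

(2) *for every $V\in\mathcal V$ and $B\subseteq A$ with $|B|\le2\ell$, at least two signals in $T(V)\setminus B$ beat every member of $B$.*

PROOF OF THEOREM 4.5. Let $\ell=\lfloor(\log_fm)/70\rfloor$. Identify $\mathbb F^{70\ell}$ with a subset of the outcomes, and $A$ with a subset of the signals.

*The constraint.* For $s\in A$, let $D_s$ be the set of distributions $q$ satisfying
$$q(E_s)=1,\qquad q(\omega)\le1/f\ \text{ for all }\omega,\qquad q(E_t)\le2/f\ \text{ for all $t$ that beat $s$}.\tag{2}$$
This set is closed and convex. It contains the uniform distribution on $E_s$, by pairwise independence. For $s\notin A$, let $D_s$ contain only the point mass on outcome $s$.

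If $t$ beats $s$, the event $E_t$ separates $D_t$ from $D_s$ by at least $1-2/f\ge\gamma$. Each point mass is at distance at least $1-1/f$ from all other sets. So $\mathcal D$ has margin $\gamma$.

*The test beliefs.* Let $q_V$ be uniform on the subspace $V$. Then $q_V(E_t)=1$ if $t\in T(V)$, and $q_V(E_t)=1/f$ otherwise.

A random $V$ lies in a fixed subspace of codimension $d\le2\ell$ with probability
$$\prod_{i=0}^{12\ell-1}\frac{f^{70\ell-d}-f^i}{f^{70\ell}-f^i}\le f^{-12\ell d}.$$
Part (1) of the lemma therefore gives
$$\mu\{V:\ B\subseteq T(V)\}\le f^{-18\ell^2}\qquad\text{whenever }|B|=2\ell.\tag{3}$$

*Every cell is small.* Fix a truthful mechanism and a report $r$. For $B\subseteq A$, let
$$\mathcal W(B)=\{V\in\mathcal V:\ r\text{ is optimal at }q_V\text{ and }B\subseteq T(V)\}.$$
We claim that if $|B|\le2\ell-2$ and $\mathcal W(B)\ne\emptyset$, there are distinct $s,t\in A\setminus B$ with
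$$\mu\big(\mathcal W(B\cup\{s,t\})\big)\ge\frac{\mu(\mathcal W(B))}{f\,|A|}.\tag{4}$$

By part (2) of the lemma, each $V\in\mathcal W(B)$ has a signal in $T(V)\setminus B$ that beats all of $B$ and differs from $\lambda(r)$. By pigeonhole, one such signal $s$ satisfies $\mu(\mathcal W(B\cup\{s\}))\ge\mu(\mathcal W(B))/|A|$.

Let $\bar q$ be the average of $q_V$ over $\mathcal W(B\cup\{s\})$. Cells are convex, so $r$ is optimal at $\bar q$. As $\lambda(r)\ne s$, truthfulness gives $\bar q\notin D_s$. But $\bar q$ satisfies the first two conditions of Eq. 2. So some $t$ that beats $s$ has $\bar q(E_t)>2/f$.

It follows that $t\in T(V)$ for more than a $1/f$ fraction of $\mathcal W(B\cup\{s\})$. Also $t\notin B$, because $s$ beats every member of $B$. This proves Eq. 4.

If $\mathcal W(\emptyset)$ is nonempty, apply the claim $\ell$ times starting from $B=\emptyset$, and then use Eq. 3:
$$\mu(\mathcal W(\emptyset))\le(f\,|A|)^\ell f^{-18\ell^2}=f^{\ell-2\ell^2}\le f^{-\ell^2}.$$
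Some report is optimal at each $q_V$, and $\mu(\mathcal V)\ge1/2$. Hence there are at least $f^{\ell^2}/2$ reports, which is at least $m^{c\log m}$ for some $c>0$ depending only on $f$. □

## 5. THE 1/p CONDITION WITH AN UNKNOWN PRIOR

With a known prior, the 1/p condition needs only $m$ reports. With an unknown prior and one answer from another task, Section 3.2 shows that $m!$ suffice. We now ask what further answers from other tasks are worth.

Let $k\ge1$ and $\Omega=[m]^{k+1}$. In an outcome $(\omega_0,\dots,\omega_k)$, the signal $\omega_0$ comes from the agent's own task and the rest come from $k$ independent tasks. An agent with posterior $p$ and prior $y$ thus holds the product belief $p\otimes y^{\otimes k}$. For a set $Y$ of strictly positive priors, let $\mathcal D^{Y,k}$ be the constraint with sets
$$D_s=\{p\otimes y^{\otimes k}:\ p\in\Delta([m]),\ y\in Y,\ \text{and Eq. 1 holds}\}.$$

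THEOREM 5.1. *Suppose $Y$ has nonempty interior in the simplex, and for some $\beta>0$ we have $y_t\ge\beta$ for all $y\in Y$ and all $t$. Write $m-1=ak+b$ with integers $a\ge0$ and $0\le b<k$. Then*
$$\operatorname{rc}(\mathcal D^{Y,k})=(k+1)^a(b+1).$$

In particular, a truthful minimal mechanism exists if and only if $k\ge m-1$. The count does not depend on the size of $Y$. Knowing the prior to a thousand digits permits no shorter reports than knowing a lower bound on its entries.

### 5.1. The Challenger Mechanism

Write $\rho_t=p_t/y_t$. With $k$ samples from the prior we can compare up to $k+1$ of these ratios by clearing denominators. For $t\in U\subseteq[m]$ with $|U|\le k+1$, let $e_{U,t}$ be the indicator that $\omega_0=t$ and that $\omega_1,\dots,\omega_{|U|-1}$ list $U\setminus\{t\}$ in increasing order. Its expectation is $\rho_t\prod_{u\in U}y_u$.

We chain these comparisons together. A current champion faces up to $k$ new challengers in each round, and the agent is paid for the improvement made by the winner she names.

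*Definition 5.2.* Split $\{2,\dots,m\}$ into groups $G_1,\dots,G_J$, consisting of $a$ groups of size $k$ and, if $b>0$, one of size $b$. Fix $0<\epsilon<\beta^{k+1}$ and put $c_0=1$. In the *Challenger Mechanism*, a report is a sequence $(c_1,\dots,c_J)$ with $c_i\in U_i:=G_i\cup\{c_{i-1}\}$. Its label is $c_J$, and it pays
$$\sum_{i=1}^J\epsilon^i\big(e_{U_i,c_i}(\omega)-e_{U_i,c_{i-1}}(\omega)\big).$$

LEMMA 5.3. *If all priors in $Y$ have entries at least $\beta$, the Challenger Mechanism is truthful for $\mathcal D^{Y,k}$. Its size is $(k+1)^a(b+1)$.*

PROOF. Round $i$ offers $|G_i|+1$ choices, which gives the size.

Fix a belief in $D_s$ and a report with $c_J\ne s$. Put $w_j=\epsilon^j\prod_{u\in U_j}y_u$ and $w_{J+1}=0$. By the choice of $\epsilon$, these weights strictly decrease. Let $i$ be the first round with $s\in U_i$. Summing by parts, the expected payment from round $i$ onward is
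$$\sum_{j\ge i}w_j(\rho_{c_j}-\rho_{c_{j-1}})=\sum_{j\ge i}(w_j-w_{j+1})(\rho_{c_j}-\rho_{c_{i-1}})<w_i(\rho_s-\rho_{c_{i-1}}).$$
The inequality is strict because $\rho_{c_J}<\rho_s$. The right side is what the agent earns from these rounds by choosing $s$ in round $i$ and keeping it afterward. So the report is not optimal. □

### 5.2. Optimality

Expected payments are polynomials in the prior, and each monomial involves at most $k+1$ signals. We start from a belief at which all signals are tied, and break the tie a few signals at a time. At each step, a single monomial points to a small group of signals that splits the optimal reports into disjoint families.

LEMMA 5.4. *If $Y$ has nonempty interior, every mechanism truthful for $\mathcal D^{Y,k}$ has size at least $(k+1)^a(b+1)$.*

PROOF. For each report $r$ and signal $t$, define the polynomials
$$\alpha_{r,t}=y_t\sum_{\omega_1,\dots,\omega_k}M\big(r,(t,\omega_1,\dots,\omega_k)\big)\,y_{\omega_1}\cdots y_{\omega_k},\qquad Q_r=\sum_t\alpha_{r,t}.$$
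All are homogeneous of degree $k+1$, and $\alpha_{r,t}$ is divisible by $y_t$. A nonzero homogeneous polynomial cannot vanish on an open subset of the simplex. So we can fix $y^*\in Y$ at which distinct polynomials in this finite collection take distinct values.

For a positive vector $\rho\in\mathbb R^m$, consider the prior $y^*$ and the posterior $p_t\propto\rho_ty^*_t$. Up to a common positive factor, report $r$ earns $\sum_t\rho_t\,\alpha_{r,t}(y^*)$. Let $O(\rho)$ be the set of optimal reports, and let $S(\rho)$ be the set of signals with the largest $\rho_t$. By truthfulness, if $S(\rho)=\{s\}$ then every report in $O(\rho)$ has label $s$.

Call $\rho$ *tidy* if all reports in $O(\rho)$ have the same polynomial $Q_r$ and, for each $t\notin S(\rho)$, the same polynomial $\alpha_{r,t}$. By the choice of $y^*$, the all-ones vector is tidy.

*Claim.* If $\rho$ is tidy and $|S(\rho)|\ge2$, there are $j\in[k]$ and a tidy $\rho'$ with
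$$|S(\rho')|=|S(\rho)|-j\qquad\text{and}\qquad|O(\rho')|\le\frac{|O(\rho)|}{j+1}.$$

To prove this, write $O=O(\rho)$ and $S=S(\rho)$. For $t\in S$, let $O_t$ be the set of reports in $O$ that minimize $\alpha_{r,t}(y^*)$. By the choice of $y^*$, they share one polynomial $\alpha_{r,t}$, which we call $g_t$. By tidiness,
$$F=\sum_{t\in S}(\alpha_{r,t}-g_t)\tag{5}$$
is the same polynomial for every $r\in O$.

We first show that $F\ne0$. Each term of Eq. 5 is nonnegative at $y^*$. If $F=0$, then $\alpha_{r,t}(y^*)=g_t(y^*)$ for all $r\in O$ and $t\in S$. Together with tidiness, this makes all reports in $O$ tie under every posterior. Raising $\rho_s$ slightly, for any $s\in S$, then leaves the optimal set equal to $O$ and forces all its labels to be $s$. This is impossible, since $|S|\ge2$.

Take a monomial with a nonzero coefficient in $F$, and let $T_0$ be the set of $t\in S$ whose variable occurs in it. Then $|T_0|\le k+1$. No report $r\in O$ lies in $O_t$ for all $t\in T_0$. For such a report, every nonzero term of Eq. 5 would be divisible by a variable that the monomial lacks.

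Choose a minimal $T\subseteq T_0$ such that no report of $O$ lies in $O_t$ for all $t\in T$. Each $O_t$ is nonempty, so $|T|\ge2$. The sets
$$O^u=\bigcap_{t\in T\setminus\{u\}}O_t,\qquad u\in T,$$
are nonempty by minimality, and they are pairwise disjoint. One of them therefore has $|O^u|\le|O|/|T|$.

Obtain $\rho'$ by lowering the coordinates in $T\setminus\{u\}$ by the same small amount. By the perturbation rule, $O(\rho')$ consists of the reports in $O$ that minimize $\sum_{t\in T\setminus\{u\}}\alpha_{r,t}(y^*)$. This set is $O^u$, because $O^u$ is nonempty. Its members have $\alpha_{r,t}=g_t$ for every lowered coordinate $t$, so $\rho'$ is tidy. This proves the claim with $j=|T|-1$.

Apply the claim repeatedly, starting from the all-ones vector, until a single signal is on top. We obtain
$$|R|\ge\prod_i(j_i+1),\qquad\text{where }\ \sum_ij_i=m-1\ \text{ and }\ 1\le j_i\le k.$$
If two parts satisfy $0<j\le j'<k$, replacing them by $j-1$ and $j'+1$ decreases the product. So the product is smallest with $a$ parts equal to $k$ and a remainder of $b$. □

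Lemmas 5.3 and 5.4 together prove Theorem 5.1.

## 6. DISCUSSION AND CONCLUSION

Power diagrams mark the limit of what minimal mechanisms can elicit, but passing that limit does not require full predictions. Rankings handle every open or closed convex constraint, and a short list of trades handles every convex constraint with a constant margin. In the settings of Theorems 3.5 and 4.1, these report lengths are optimal, exactly in the first case and up to a constant factor in the second. For the 1/p condition with priors as in Theorem 5.1, we have found exactly how answers on other tasks substitute for longer reports.

Frongillo and Witkowski [2017] propose to build mechanisms from data, by fitting a power diagram to observed pairs of signals and posteriors. Our results widen the choice of classifier. Linear separators trained independently for each pair of signals can be used directly in Definition 3.1. By Theorem 4.3, a nonlinear classifier can be used as well, provided it distinguishes the signals through bounded linear features with a margin. The report length grows only logarithmically in the number of features.

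Like the power diagram characterization, our results assume that the designer knows the constraint, and they concern the truthful equilibrium without excluding others. The Challenger Mechanism minimizes size at the price of small stakes in late rounds.

Three questions remain open. Theorem 3.5 uses two reference agents, and we do not know whether $m!$ reports can be necessary with one. We have not determined the optimal dependence on $\gamma$ in Theorem 4.1. Finally, when priors may be arbitrarily close to zero, Lemma 5.4 still applies but Lemma 5.3 does not, and we do not know the exact trade-off.

## A. PROOF OF LEMMA 4.6

Choose the vectors $v_s$ independently and uniformly, and orient each pair of signals by an independent fair coin. We show that each requirement holds with probability tending to $1$ as $\ell\to\infty$.

Some pair of vectors is linearly dependent with probability at most $|A|^2\cdot2f^{1-70\ell}$, which tends to $0$.

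For part (1), fix $2\ell$ signals and reveal their vectors one at a time. Each lies in the span of its predecessors with conditional probability at most $f^{2\ell-70\ell}$. A span of dimension below $3\ell/2$ requires this to happen more than $\ell/2$ times, which has probability at most $2^{2\ell}f^{-34\ell^2}$. There are at most $|A|^{2\ell}=f^{32\ell^2}$ choices of the signals. So part (1) fails with probability at most $4^\ell f^{-2\ell^2}$, which tends to $0$.

For part (2), fix $V$ and a set $B$ with $|B|\le2\ell$. Each $s\notin B$ lies in $T(V)$ and beats all of $B$ with probability $f^{-12\ell}2^{-|B|}\ge f^{-14\ell}$, independently of the other such signals. For large $\ell$, the probability that at most one does so is at most
$$|A|\,(1-f^{-14\ell})^{|A|-2\ell-1}\le|A|\exp(-f^{2\ell}/2).$$
There are at most $(|A|+1)^{2\ell}=\exp(O(\ell^2\log f))$ sets $B$. Hence the probability that $V$ fails for some $B$ tends to $0$, uniformly in $V$.

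Let $\mathcal V$ be the family of subspaces that fail for no $B$. By Markov's inequality, $\mu(\mathcal V)\ge1/2$ with probability tending to $1$. □

## B. NONCONVEX CONSTRAINTS

PROPOSITION B.1. *For all large $m$, some constraint with one reference agent and margin $1/4$ has $\operatorname{rc}(\mathcal D)=2^{\Omega(m)}$.*

PROOF. By the Gilbert–Varshamov bound, there is a binary code of length $\lfloor m/2\rfloor$ and relative distance $1/4$ with $Z=2^{\Omega(m)}$ words. Map each word $z$ to the uniform distribution on the outcomes $2i-z_i$. This gives $Z\le2^m$ beliefs at pairwise total variation distance at least $1/4$.

Assign $m$ fixed beliefs to distinct signals, and assign each remaining belief to signal 1 or signal 2. This yields $2^{Z-m}$ constraints, and no mechanism is truthful for two of them. Suppose that each has a truthful mechanism of size at most $K$, where $K\le Z$. By duplicating reports we may take the size to be exactly $K$.

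The payments form a vector in $\mathbb R^{Km}$. The optimal reports at all $Z$ beliefs are determined by the signs of at most $ZK^2\le Z^3$ linear functions of this vector. Any $n$ linear functions on $\mathbb R^d$ have at most $(2n+1)^d$ sign patterns, and there are $m^K$ ways to label the reports. Hence
$$2^{Z-m}\le m^K(2Z^3+1)^{Km}.$$
Taking logarithms gives $Z-m=O(Km^2)$, so $K=2^{\Omega(m)}$. □
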